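\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Tight Analysis of Multiplier Search\\ for Constrained Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Context}

A common way to make a Machine Learning (ML) model meet $m$ requirements is to turn them into penalties. Given a loss $L$ and violation indices $C_1,\dots,C_m$ over a parameter space $W$, one solves:
\begin{equation}
    \argmin_{w\in W}\Big\{L(w)+\sum_{j=1}^m\lambda_jC_j(w)\Big\} \label{eq:reg}
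\end{equation}
and retrains with new multipliers $\lambda_j\ge0$ until the result is good enough. For example, $L$ may be the overall error of a classifier and $C_j$ its error on the $j$-th protected group, which must not exceed a threshold $\theta_j$.

Lombardi, Baldo, Borghesi and Milano \cite{lombardi} formalize this practice as a loop over all multipliers, and show that some constrained optima are returned for none of them. They leave open the cost of reaching the others. They note that global optimality makes each $C_j$ monotone in its multiplier, and suggest bisection for one multiplier and subgradient steps for several. Zhang et al.\ \cite{omnifair} base a tuning heuristic on such monotonicity, while Ramirez et al.\ \cite{ramirez} argue that tuning is expensive, especially with several constraints. The question behind this debate is: \emph{if suitable multipliers exist, how many trainings does it take to find them?}

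Duality theory does not answer it. Dual methods converge after polynomially many trainings, but for non-convex models their feasibility guarantees concern a random mixture of the trained models \cite{agarwal,cotter,chamon}. Guarantees for a single model need more assumptions, e.g.\ a class that is close to a convex one \cite{elenter}. Otherwise, at precision $\eps$, one can try a grid of $O(\eps^{-m})$ multiplier vectors. One can also approximate the whole convex hull of the Pareto front \cite{chord,lotov}, which takes order $\eps^{-m/2}$ supporting hyperplanes \cite{dudley}. We know of no better general guarantee, and of no lower bound for an adaptive search beyond that of bisection.

In this paper we determine the cost of the search, up to logarithmic factors. Trainings are usually launched in parallel batches, or \emph{sweeps}, so we do this for every number $r$ of sweeps. \emph{The worst-case number of trainings is $\eps^{-E(m,r)}$}, where:
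\begin{equation}
    E(m,r)=\frac{m}{1+\sum_{i=0}^{r-2}\rho^i}\qquad\text{with: }\rho=\frac{2}{m+1} \label{eq:E}
\end{equation}
With unlimited sweeps the exponent is $(m-1)/2$ (see Table~\ref{tab:E}). Hence a second sweep already gives a quadratic gain over the grid, and a third one beats the approximation of the whole front. On the other hand, \emph{nothing comparable to bisection exists for two or more constraints}. This remains true if the search may reweight and relabel individual examples.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & unlimited\\
\midrule
$m=1$ & $1$ & $1/2$ & $1/3$ & $1/4$ & $0$\\
$m=2$ & $2$ & $1$ & $3/4$ & $9/14$ & $1/2$\\
$m=3$ & $3$ & $3/2$ & $6/5$ & $12/11$ & $1$\\
\bottomrule
\end{tabular}
\caption{Optimal Exponent for $m$ Constraints and $r$ Sweeps}
\label{tab:E}
\end{table}

Trade-offs between rounds and queries have been studied for local search and fixed points \cite{branzei}, and for stationary points of smooth functions in dimension $d$ \cite{zhou}, where the exponent also falls from $d$ towards $(d-1)/2$. Those problems lack the convex structure that drives our analysis, and we do not use their results.

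\section{Analysis}

We treat the loss as one more index, writing $C_0=L$ and $C=(C_0,\dots,C_m)$. The only assumption on the ML model is that $C(W)$ is a compact subset of $[0,1]^{m+1}$. For $\lambda,\theta\in[0,1]^{m+1}$, the regularized and the constrained problem are:
\begin{align}
    {\bf PR}(\lambda):\ &\ \argmin_{w\in W}\ \lambda^\top C(w)\\
    {\bf PC}(\theta):\ &\ \text{find } w\in W \text{ with } C(w)\le\theta
\end{align}
Every objective of the form \eqref{eq:reg} is a PR objective after rescaling. Solutions of PC are called \emph{acceptable}. Here $\theta_0$ is a target for the loss; minimizing the loss is discussed at the end of the section.

A model is \emph{$\delta$-optimal} for $\lambda$ if its PR objective is within $\delta$ of the minimum. A \emph{trainer of accuracy $\delta$} receives $\lambda$ and returns some $\delta$-optimal $w$ together with $C(w)$. It is \emph{exact} if $\delta=0$. A \emph{search} is a possibly randomized procedure that knows $\theta$ and accesses the instance only through the trainer. The multipliers of a sweep may depend on the results of earlier sweeps. The search \emph{succeeds} if some training returns an acceptable model, and its cost is the total number of trainings.

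We say that $\theta$ is \emph{$\eps$-attainable} if there is $\lambda^*\in[0,1]^{m+1}$ for which every $\eps$-optimal model is acceptable. This is exactly the condition under which the exhaustive loop of \cite{lombardi} succeeds with every trainer of accuracy $\eps$. We assume $0<\eps\le1/2$, and the search knows $\eps$.

Both our upper and our lower bound follow one schedule of precisions. Let $T=\eps^{-E(m,r)}$, $\tau_0=1$ and $\tau_t=T^{-(\rho+\dots+\rho^t)}$. From \eqref{eq:E} and the identity $m\rho-1=1-\rho$ we get:
\begin{equation}
    \tau_t^{(m+1)/2}=\frac{\tau_{t-1}}{T},\qquad
    \tau_{r-1}^{(m+1)/2}=T\eps^m,\qquad
    \frac{\tau_{r-1}}{\eps}=T^{\rho^{r-1}/m}\ge1 \label{eq:schedule}
\end{equation}
Points of $\R^m$ are written $q=(\nu,\mu)$, with $\nu\in\R^{m-1}$ and $\mu\in\R$. The Euclidean norm is $|\cdot|$, and $\R^0$ has volume $1$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive factors that depend only on $m$, unless stated otherwise. We put $J=\log(1/\eps)$.

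\paragraph{Removing One Unknown}

Call $u(w)=\theta-C(w)\in[-1,1]^{m+1}$ the \emph{slack} of $w$, and define the convex functions:
\begin{equation}
    h(\lambda)=\max_{w\in W}\lambda^\top u(w),\qquad
    \Phi(\lambda)=\sup_{w\text{ not acceptable}}\lambda^\top u(w)
\end{equation}
We may assume that some model is not acceptable. A training of accuracy $\delta$ must succeed when $h(\lambda)>\Phi(\lambda)+\delta$. Failed trainings, however, only describe $\Phi$, so the search has to guess the slack of the model it is looking for. Our first observation is that one coordinate can be guessed from a short list. Let $\mathcal D$ be the set of powers of two in $[\eps/16,1]$.

\begin{lemma}\label{lem:slice}
If $\theta$ is $\eps$-attainable, there are $x\in[-1,1]^{m+1}$, $\lambda^\circ\in[0,1]^{m+1}$ and indices $k\ne i$ such that $x_k\in\mathcal D\cup\{0\}$, $\lambda^\circ_i=\max_{j\ne k}\lambda^\circ_j\in\mathcal D$, and:
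\begin{equation}
    \lambda^\top x\le h(\lambda)\quad\forall\lambda\ge0,\qquad
    (\lambda^\circ)^\top x\ge\Phi(\lambda^\circ)+\eps/8 \label{eq:slice}
\end{equation}
\end{lemma}

\begin{proof}
Let $u^*$ be the slack of an optimum of PR($\lambda^*$). Then $u^*\ge0$ and $(\lambda^*)^\top u^*\ge\Phi(\lambda^*)+\eps$. In the closure of the set of unacceptable slacks, pick $a$ with $(\lambda^*)^\top a=\Phi(\lambda^*)$. There is an index $k$ with $a_k\le0$.

If $u^*_k\le\eps/2$, obtain $x$ from $u^*$ by setting coordinate $k$ to zero. Otherwise, $\mathcal D$ has an element $s$ in $(u_k^*/2,u_k^*]$, and there is $x=(1-\alpha)u^*+\alpha a$ with $0\le\alpha\le1/2$ and $x_k=s$. In both cases the first part of \eqref{eq:slice} holds, and the function $\lambda^\top x-\Phi(\lambda)$ is at least $\eps/2$ at $\lambda^*$.

This function is positively homogeneous and $2$-Lipschitz in each coordinate. Let $i$ index the largest coordinate of $\lambda^*$ other than $k$, and raise that coordinate to $\eps/8$ if it is smaller. The value remains at least $\eps/4$. Finally, scale the vector by a factor in $(1/2,1]$ so that coordinate $i$ becomes a power of two.
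\end{proof}

\paragraph{Searching in Few Sweeps}

A \emph{chart} is a tuple $(k,i,s,\omega)$ with $k\ne i$, $s\in\mathcal D\cup\{0\}$ and $\omega\in\mathcal D$. There are $O(J^2)$ charts. Each one maps $q\in Q=[0,1]^m$ to a multiplier vector $\Lambda(q)$, whose coordinate $k$ is $\mu$, whose coordinate $i$ is $\omega$, and whose other coordinates form the vector $\omega\nu$.

Let $\Phi_t(\lambda)$ be the maximum of $\lambda^\top u(w)$ over the models returned in the first $t$ sweeps. This is the usual cutting-plane model \cite{kelley}. In a given chart, for $z\in\R^{m-1}$, we set:
\begin{equation}
    H_{t,z}(q)=\Phi_t(\Lambda(q))-s\mu+|\nu|^2-z^\top\nu
\end{equation}
Algorithm~\ref{alg:sweep} samples from sublevel sets of these explicit convex functions. The random vector $z$ acts as a guess for the unknown part of the slack.

\begin{algorithm}[tb]
\caption{\sc sweep($\theta,\eps,r$)}
\begin{algorithmic}[1]
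    \FOR{$t=1,\dots,r$}
    \FOR{each chart, $n$ times independently}
    \IF{$t=1$}
    \STATE Draw $q$ uniformly from $Q$
    \ELSE
    \STATE Draw $z$ uniformly from $[-2,4]^{m-1}$
    \STATE Draw $\sigma$ uniformly from the powers of two in $[\eps/20,64m]$
    \STATE Draw $q$ uniformly from $\{q\in Q: H_{t-1,z}(q)\le\min_QH_{t-1,z}+\sigma\}$
    \ENDIF
    \STATE Add $\Lambda(q)$ to sweep $t$
    \ENDFOR
    \STATE Run sweep $t$, and stop if it returns an acceptable model
    \ENDFOR
\end{algorithmic}
\label{alg:sweep}
\end{algorithm}

The analysis uses three standard facts.
\begin{itemize}
\item[(F1)] If $\psi$ is convex on $Q$ with minimizer $q_0$, and $A\ge1$, then $\{\psi\le\min\psi+A\sigma\}$ lies in the dilation of $\{\psi\le\min\psi+\sigma\}$ by the factor $A$ about $q_0$.
\item[(F2)] Every convex body in $\R^d$ has an affine image that contains the unit ball and lies in the concentric ball of radius $d$ \cite{john}.
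\item[(F3)] For any distribution on $\R^m$ and $\alpha,\varphi\in(0,1/2)$, a sample of $O(\alpha^{-1}\log(1/(\alpha\varphi)))$ independent points meets every ellipsoid of probability at least $\alpha$, except with probability $\varphi$. This is the net theorem of \cite{hw}, as ellipsoids have VC dimension $O(m^2)$.
\end{itemize}
The next lemma shows that many different guesses $z$ contribute samples to the same region.

\begin{lemma}\label{lem:density}
Fix a chart, $t\ge1$, $z\in[-1,3]^{m-1}$ and $\eps/20\le D\le16m$. Let:
\begin{align*}
K&=\{q\in Q:H_{t,z}(q)\le\min\nolimits_Q H_{t,z}+D\}\\
Y&=\{y\in[-1,1]^{m-1}:|y^\top(\nu-\nu')|\le D/2\ \ \forall q,q'\in K\}
\end{align*}
Then each point drawn for this chart in sweep $t+1$ has density $\gtrsim\vol Y/(J\vol K)$ on $K$.
\end{lemma}

\begin{proof}
Let $q_0$ minimize $H_{t,z}$, put $G=H_{t,z}-H_{t,z}(q_0)$, and take $y\in Y$. By (F1), we have $|y^\top(\nu-\nu_0)|\le\max\{D,G(q)\}/2$ on all of $Q$. The function $G_y=G-y^\top(\nu-\nu_0)$ differs from $H_{t,z+y}$ by a constant. Its minimum lies in $[-D/2,0]$, and $G_y\le3D/2$ on $K$. For the power of two $\sigma\in[2D,4D)$ it follows that:
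\[
K\subseteq\{G_y\le\min G_y+\sigma\}\subseteq\{G_y\le4D\}\subseteq\{G\le8D\}
\]
The last set has volume at most $8^m\vol K$, by (F1). The algorithm draws this $\sigma$ and a guess in $z+Y$ with probability $\gtrsim\vol Y/J$.
\end{proof}

\begin{theorem}\label{thr:upper}
Let $\theta$ be $\eps$-attainable, let $1\le r\le1/\eps$, and let the trainer have accuracy $\delta=\eps/20$. For a suitable $n=O(TJ^2)$, Algorithm~\ref{alg:sweep} succeeds with probability at least $2/3$. It uses at most $r$ sweeps and:
\[
O\big(r\,\eps^{-E(m,r)}\log^4(1/\eps)\big)\ \text{ trainings}
\]
\end{theorem}

Two geometric ideas enter the proof. The term $|\nu|^2$ makes all guesses within distance about $\sqrt\sigma$ equivalent at precision $\sigma$, as in Dudley's construction \cite{dudley}. This drives every sweep but the last. In the last one we use the fact that a smaller target is shared by more guesses. Such a volume product also appears in the polytope approximations of \cite{arya}.

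\begin{proof}
\emph{Step 1: the target.} Take $x,\lambda^\circ,k,i$ from Lemma~\ref{lem:slice}. We only look at the chart $(k,i,x_k,\lambda_i^\circ)$, in which $\lambda^\circ=\Lambda(q^\circ)$ for some $q^\circ\in Q$. Define on $Q$:
\[
\Psi(q)=\Phi(\Lambda(q))-\Lambda(q)^\top x+|\nu-\nu^\circ|^2
\]
and define $\Psi_t$ in the same way from $\Phi_t$. All these functions are convex, $O(1)$-Lipschitz, and take values in a common interval of length $8m$. Up to a constant, $\Psi_t$ equals $H_{t,z}$ for $z=\omega x'+2\nu^\circ\in[-1,3]^{m-1}$, where $x'$ lists the coordinates of $x$ other than $k$ and $i$. If $\psi$ is any of these functions and $q_0$ minimizes it, then:
\begin{equation}
    \psi(q)-\psi(q_0)\ge|\nu-\nu_0|^2 \label{eq:growth}
\end{equation}
because $\psi-|\nu-\nu_0|^2$ is convex and has the same directional derivatives at $q_0$ as $\psi$. As long as the search has not succeeded, we have $\Psi_1\le\dots\le\Psi_t\le\Psi$. Moreover, $\Psi\le\Psi_t+\delta$ at every point drawn for this chart in the first $t$ sweeps.

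Let $S(\sigma)=\{q\in Q:\Psi(q)\le\min\Psi+\sigma\}$ and $Z=S(\delta)$. Since $\Psi(q^\circ)\le-\eps/8$, we have $\Psi<-\delta$ on $Z$. By \eqref{eq:slice}, \emph{training at $\Lambda(q)$ succeeds for every $q\in Z$}.

\emph{Step 2: volume estimates.} By Lipschitz continuity, $Z$ contains an axis-parallel cube of side $\gtrsim\delta$. Let $\ell_Z$ be the length of the longest chord of $Z$ parallel to the $\mu$ axis, and $\ell=\max\{1,\ell_Z/\delta\}$. Then $\ell\delta\lesssim\ell_Z\le\ell\delta$. For $\sigma\ge\delta$, the chords of $S(\sigma)$ in that direction have length at most $\ell\sigma$, by (F1). By \eqref{eq:growth}, its projection on $\nu$ lies in a ball of radius $\sqrt\sigma$. Therefore:
\begin{equation}
    \vol S(\sigma)\lesssim\ell\sigma^{(m+1)/2} \label{eq:volS}
\end{equation}
Next, let $Y_Z=\{y\in\R^{m-1}:|y^\top(\nu-\nu')|\le\delta\ \ \forall q,q'\in Z\}$. The cube in $Z$ shows that $|y|\lesssim1$ on $Y_Z$. Let $P$ be the projection of $Z$ on $\nu$. By (F2), a translate of $P$ lies in a centered ellipsoid of volume $\lesssim\vol P$. The set $Y_Z$ contains $\delta/2$ times the polar of that ellipsoid, so $\vol Y_Z\gtrsim\delta^{m-1}/\vol P$. The chord length of $Z$ is a concave function on $P$, so $\vol Z\ge\ell_Z\vol P/m$. Together these give:
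\begin{equation}
    \vol Y_Z\cdot\vol Z\gtrsim\ell\delta^m \label{eq:product}
\end{equation}

\emph{Step 3: the invariant.} For $0\le t<r$, put $\beta_t=\min\{1,\ell\tau_t^{(m+1)/2}\}$, and let $\sigma_t$ be the least $\sigma\ge\tau_t$ with $\vol S(\sigma)\ge\beta_t$. The $\sigma_t$ are non-increasing and lie in $[\delta,8m]$. By (F1), $\vol S(\sigma)$ is continuous for $\sigma>0$, so \eqref{eq:volS} yields $\beta_t\le\vol S(\sigma_t)\lesssim\beta_t$.

Let $K_0=Q=S(\sigma_0)$, and $K_t=\{q\in Q:\Psi_t(q)\le\min\Psi+\sigma_t\}$ for $t\ge1$. Until the search succeeds, we have $Z\subseteq S(\sigma_t)\subseteq K_t\subseteq K_{t-1}$. We will maintain the property:
\begin{equation}
    K_t\text{ lies in a translate of }4m\,S(\sigma_t) \label{eq:inv}
\end{equation}
We claim that, given \eqref{eq:inv}, the points of sweep $t+1$ have on $K_t$ a density:
\begin{equation}
    \gtrsim\frac{\max\{\tau_t^{(m-1)/2},\ \vol Y_Z\}}{J\beta_t} \label{eq:dens}
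\end{equation}
For $t=0$ this holds because the density is $1$, $\beta_0=1$ and $Y_Z$ is bounded. For $t\ge1$, apply Lemma~\ref{lem:density} with $K=K_t$ and $D=\min\Psi+\sigma_t-\min\Psi_t\in[\sigma_t,16m]$. By \eqref{eq:inv}, $\vol K_t\lesssim\beta_t$. By \eqref{eq:growth}, $|\nu-\nu'|\le2\sqrt D$ on $K_t$, so $Y$ contains the ball of radius $\sqrt{\tau_t}/4$. By \eqref{eq:inv} and (F1), $K_t$ lies in a translate of $(4m\sigma_t/\delta)Z$. Thus $|y^\top(\nu-\nu')|\le4mD$ on $K_t$ for $y\in Y_Z$, and $Y$ contains $cY_Z$ for some $c\gtrsim1$. This proves \eqref{eq:dens}.

\emph{Step 4: sweeps $1,\dots,r-1$.} Condition on the first $t-1$ sweeps, and assume that they failed and that \eqref{eq:inv} holds for $t-1$. We have $\beta_t/\beta_{t-1}\ge(\tau_t/\tau_{t-1})^{(m+1)/2}$. By \eqref{eq:dens} and \eqref{eq:schedule}, an ellipsoid in $K_{t-1}$ of volume at least $(4m)^{-m}\beta_t$ receives each point of sweep $t$ with probability:
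\[
\gtrsim\frac{\tau_{t-1}^{(m-1)/2}}{J}\cdot\frac{\beta_t}{\beta_{t-1}}\ \ge\ \frac{\tau_t^{(m+1)/2}}{J\tau_{t-1}}=\frac1{JT}
\]
Since $T\le\eps^{-m}$ and $r\le1/\eps$, (F3) shows that $n=O(TJ^2)$ points meet all such ellipsoids, except with probability $1/(3r)$.

Suppose that they do, and that sweep $t$ fails. By (F2), choose affine coordinates in which $\mathbb B\subseteq K_t\subseteq m\mathbb B$, with $\mathbb B$ the unit ball. For each unit vector $e$, the ball of radius $1/4$ around $3e/4$ lies in $K_t$ and has at least a fraction $(4m)^{-m}$ of its volume. It therefore contains a sampled point. Hence the convex hull of the sampled points in $K_t$ contains $\mathbb B/2\supseteq K_t/(2m)$. All these points lie in $S(\sigma_t+\delta)\subseteq S(2\sigma_t)$, which by (F1) lies in a translate of $2S(\sigma_t)$. This proves \eqref{eq:inv} for $t$.

\emph{Step 5: the last sweep.} By \eqref{eq:dens}, \eqref{eq:product} and \eqref{eq:schedule}, each point of sweep $r$ falls in $Z$ with probability:
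\[
\gtrsim\frac{\vol Y_Z\cdot\vol Z}{J\beta_{r-1}}\gtrsim\frac{\delta^m}{J\tau_{r-1}^{(m+1)/2}}\gtrsim\frac1{JT}
\]
So $n$ points miss $Z$ with probability at most $1/(3r)$. The total failure probability is at most $1/3$, and each sweep has $O(J^2n)$ trainings.
\end{proof}

For $m\ge2$ we have $\rho\le2/3$ and $0\le E(m,r)-(m-1)/2\le m\rho^{r-1}$. Hence \emph{$O(\log\log(1/\eps))$ sweeps bring the cost down to $\eps^{-(m-1)/2}$}, up to logarithmic factors. For $m=1$, taking $r$ of order $J$ gives a polylogarithmic cost.

\paragraph{Encoding Hard Instances}

For the lower bounds we describe each model by an affine function $a(q)=a_0+a_\nu^\top\nu+a_\mu\mu$ on $\R^m$, in such a way that training means maximizing $a(q)$ at a chosen $q$. Given $\eta>0$, call $a$ \emph{flat} if $a_\mu=0$, and \emph{steep} if $|a_\mu|\ge\eta$.

\begin{lemma}\label{lem:encode}
Given $m$ and $B,\eta>0$, there are rational $\gamma,\kappa\in(0,1]$, thresholds $\theta$, and an affine map $a\mapsto C(a)$ with rational coefficients, with the following properties whenever the coefficients of $a$ are at most $B$ in absolute value:
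\begin{enumerate}
\item $C(a)\in[0.4,0.6]^{m+1}$.
\item A flat $a$ meets every threshold with slack at least $\kappa\eta/8$. A steep $a$ exceeds $\theta_0$ or $\theta_1$ by at least $\kappa\eta/8$.
\item For $\lambda(q)=\frac12(1-\gamma\mu,\ 1+\gamma\mu,\ 1+\nu_1,\dots,1+\nu_{m-1})$, the objective $\lambda(q)^\top C(a)$ equals $-\kappa\gamma\,a(q)/2$ plus a term that does not depend on $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar a=(a_0-\mathbf 1^\top a_\nu)/2$, and define:
\[
v(a)=\big(\gamma\bar a-a_\mu/2,\ \ \gamma\bar a+a_\mu/2,\ \ \gamma a_\nu\big),\qquad
C(a)=\tfrac12\mathbf 1-\kappa v(a),\qquad
\theta=\big(\tfrac12+\tfrac{\kappa\eta}4\big)\mathbf 1
\]
Expanding gives $2\lambda(q)^\top v(a)=\gamma a(q)$, which is item 3. Choose $\gamma\le\eta/(8mB)$, so that $\gamma\bar a$ and the entries of $\gamma a_\nu$ are at most $\eta/8$ in absolute value. All entries of $v(a)$ are then at least $-\eta/8$ if $a$ is flat, while one of the first two is at most $-3\eta/8$ if $a$ is steep. This is item 2. Item 1 holds for $\kappa\le1/(10(B+\eta))$.
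\end{proof}

Note that $\lambda(q)\in[0,1]^{m+1}$ for $q\in[-1,1]^m$. Conversely, every multiplier vector with $\lambda_0+\lambda_1>0$ is a positive multiple of $\lambda(q)$ for a unique $q\in\R^m$. We call such a training a \emph{query at $q$}.

\paragraph{Sweeps vs Trainings}

We now show that Algorithm~\ref{alg:sweep} has the best possible exponent for every $r$.

\begin{theorem}\label{thr:lower}
For all $m,r\ge1$ there is $c>0$ such that the following holds for small enough $\eps$. A search with $r$ sweeps and at most $c\,\eps^{-E(m,r)}$ trainings succeeds with probability below $1/2$ on some instance with $\eps$-attainable thresholds and an exact trainer.
\end{theorem}

The instance nests convex functions at decreasing scales, in the tradition of the lower bounds of \cite{ny}. Here the nesting branches into a tree, and the acceptable model is hidden at one leaf. The other branches look exactly like the right one, so the search must spread its trainings over all of them.

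\begin{proof}
In this proof, hidden constants may also depend on $r$.

\emph{Step 1: a random convex function.} Let $g(q)=|\nu|^2+|\mu|$, $\Omega=\{g\le1\}$ and $\Omega'=\{g\le7/8\}$. We build a tree with levels $1,\dots,r$, where the root has level $1$. Each node has its own coordinates, an independent random offset $b$, and a convex function $F$ on $\R^m$ such that:
\begin{equation}
    F\ge g\ \text{ everywhere},\qquad F=g\ \text{ where } g\ge7/8 \label{eq:node}
\end{equation}
The \emph{region} of a node is the set $\Omega$ in its own coordinates.

At a leaf, $b$ is uniform in $\{b\in\R^m:\|b\|_1\le1/4\}$ and:
\[
F(q)=\max\Big\{g(q),\ \frac12+\frac{\|q-b\|_1}{4m}\Big\}
\]
Since $\|q\|_1\le g(q)+(m-1)/4$, the second term is at most $9/16+g/4$, which gives \eqref{eq:node}. The minimum of $F$ is $F(b)=1/2$.

At a node of level $t<r$, let $s=s_t=\tau_t/\tau_{t-1}=T^{-\rho^t}$. For small $\eps$ we have $s\le1/64$. Fix $M_t\gtrsim s^{-(m-1)/2}$ points $p_j\in\R^{m-1}$ with $|p_j|\le1/8$ and mutual distances at least $3\sqrt s$. The offset $b$ is uniform in $[-1/8,1/8]$. The node has $M_t$ children, and child $j$ has function $F_j$ and coordinates $q^{(j)}=((\nu-p_j)/\sqrt s,\ (\mu-b)/s)$. Define:
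\[
G_j(q)=sF_j(q^{(j)})+2p_j^\top\nu-|p_j|^2,\qquad
F=\max\Big\{g,\ \frac38+\frac12\max_jG_j\Big\}
\]
By \eqref{eq:node} for the child, $G_j\ge|\nu|^2+|\mu-b|$, with equality outside the child's region $\{|\nu-p_j|^2+|\mu-b|\le s\}$. These regions are disjoint and lie in $\{g\le1/4\}$. Hence $F=3/8+G_j/2$ on the region of child $j$. Outside all of them, the second term of $F$ is at most $7/16+g/2$. This proves \eqref{eq:node}.

Let $f$ be the function of the root. Induction on the levels gives three properties.
\begin{itemize}
\item[(a)] Outside the region of a node, $f$ does not depend on the offsets of that node and of its descendants.
\item[(b)] On the region of a leaf with function $F$ and coordinates $q'$, we have $f(q)=2^{1-r}\tau_{r-1}F(q')+A(\nu)$, with $A$ affine.
\item[(c)] At every point, $f$ has a supporting affine function that is steep for $\eta=2^{1-r}/(4m)$. Indeed, $g$ has everywhere a subgradient with $\mu$ component $\pm1$, the second term of a leaf has one with component $\pm1/(4m)$, and passing from a child to its parent halves this component.
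\end{itemize}

\emph{Step 2: the models.} Let $\mathcal G$ consist of the functions $2p^\top\nu-|p|^2\pm\mu$ with $|p|\le1$. They lie below $g$, and their maximum equals $g$ on $\Omega$. The \emph{steep models} are the members of $\mathcal G$ and all steep affine functions that support $f$ at a point of $\Omega'$. They form a compact set, whose maximum equals $f$ on $\Omega$.

We add one \emph{flat model}. Choose a leaf uniformly at random and, in the notation of (b), let:
\[
a^*(q)=2^{1-r}\tau_{r-1}\big(\tfrac12+\xi\big)+A(\nu),\qquad 0<\xi<\tfrac12
\]
For $\xi=0$ this function would support $f$ at the point $q^*$ given by $q'=b$. As $f$ is convex and $0\le f\le\max\{1,g\}$, its subgradients on $\Omega$ are bounded. So the coefficients of all models are bounded by some $B$ that depends only on $m$, and Lemma~\ref{lem:encode} applies. Only $a^*$ is acceptable.

Set $\xi=2^{r+1}\eps/(\kappa\gamma\tau_{r-1})$, which tends to $0$ with $\eps$ by \eqref{eq:schedule}. At $\lambda(q^*)$, the objective of $a^*$ is better than that of every other model by at least $2\eps$. Hence $\theta$ is $\eps$-attainable.

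Define the \emph{target} of a leaf as the part of its region where $\|q'-b\|_1\le4m\xi$. The concave function $a^*-f$ is positive at $q^*$ and negative on the boundary of the chosen leaf's region, hence also outside that region. By (b), it is positive only in the target of the chosen leaf.

\emph{Step 3: the trainer.} For a query at $q\in\Omega'$, the trainer returns $a^*$ if $a^*(q)>f(q)$. Otherwise it returns the lexicographically largest steep function that supports $f$ at $q$. This choice depends only on $f$ near $q$.

For all other multiplier vectors it returns a best member of $\mathcal G$, by a fixed rule. Let us check that this is exact. On $\Omega\setminus\Omega'$ it follows from $f=g$. For $q\notin\Omega$, take a model $a\notin\mathcal G$ and a point $q_1\in\Omega'$ with $a(q_1)\ge f(q_1)$. The segment from $q_1$ to $q$ crosses the boundary of $\Omega$ at some $q_2$. Pick $a'\in\mathcal G$ with $a'(q_2)=f(q_2)$. The affine function $a-a'$ is non-negative at $q_1$ and non-positive at $q_2$, so $a(q)\le a'(q)$. Vectors with $\lambda_0=\lambda_1=0$ follow by continuity, since each non-zero one is a limit of multiples of $\lambda(q)$ with $q\notin\Omega$.

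\emph{Step 4: the success probability.} By averaging, it is enough to consider a deterministic search on this random instance. Run it with $a^*$ removed, for at most $r$ sweeps and $n$ trainings. The real run is identical until a query falls in the target of the chosen leaf. The success probability is therefore at most the expected fraction of targets that are queried in the run without $a^*$.

Treat each target as the region of a single child of its leaf, at level $r+1$, and put $M_r=1$. Let $\phi_t$ be the expected fraction of nodes of level $t+1$ whose region is queried in the first $t$ sweeps. Then $\phi_0=0$, and we must bound $\phi_r$.

Fix a node $X$ of level $t$, and condition on all offsets other than those of $X$ and its descendants. By (a), these determine whether the region of $X$ is queried in the first $t-1$ sweeps. If it is not, they also determine the queries of sweep $t$. Each such query in the region of $X$ lies in the region of at most one child, and does so with probability at most $\pi_t$, where:
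\[
\pi_t=8s_t\ \text{ for } t<r,\qquad \pi_r=(16m\xi)^m
\]
The regions of one level are disjoint, so summing over $X$ gives $\phi_t\le\phi_{t-1}+n\pi_t/(M_1\cdots M_t)$. For $t<r$ we have $M_1\cdots M_t\gtrsim\tau_t^{-(m-1)/2}$. By \eqref{eq:schedule}:
\[
\phi_r\lesssim n\left(\sum_{t=1}^{r-1}\frac{\tau_t^{(m+1)/2}}{\tau_{t-1}}+\frac{\eps^m}{\tau_{r-1}^{(m+1)/2}}\right)=\frac{nr}{T}
\]
Hence $\phi_r<1/2$ when $n\le cT$ and $c$ is small.
\end{proof}

The difficulty does not come from local optima or extreme multipliers: the trainer is exact, and all entries of $\lambda(q^*)$ lie in $[3/8,5/8]$. Nor does it come from tight thresholds, since by Lemma~\ref{lem:encode} they can be moved by a constant, independent of $\eps$, without changing which models are acceptable. For $m\ge2$ we may also permute the indices so that the two used in item 2 are both constraints. Then $a^*$ is the only feasible model, and the bound applies to finding \emph{any} feasible model.

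\paragraph{Multipliers vs Example Weights}

Several methods give the trainer richer input than $m+1$ weights, by reweighting or relabeling single examples \cite{agarwal,omnifair,detassis}. We next show that this freedom does not improve the exponent $(m-1)/2$, even with unlimited sweeps.

Consider binary classification on $m+1$ groups of $N$ examples each, with $N$ even, and let $C_j$ be the error rate on group $j$. We identify a classifier with its error pattern $y\in\{0,1\}^{(m+1)N}$. Any objective that is a sum of per-example terms equals $d^\top y$ plus a constant, for some real cost vector $d$. A \emph{cost-sensitive trainer} accepts any $d$ and returns a minimizer of $d^\top y$ in the model class. PR is the case where $d$ is non-negative and constant on each group.

\begin{lemma}\label{lem:median}
Let $V\cup\{v^*\}\subset[0.4,0.6]^{m+1}$ consist of vectors whose entries are multiples of $1/N$, with $V$ non-empty. Let $y^*$ be uniform among the patterns with $C(y^*)=v^*$. For every $d$ there is $\lambda\in\R^{m+1}$, depending only on $d$, such that with probability at least $1-2(m+1)e^{-N/25}$:
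\[
d^\top y^*-\min_{y:\,C(y)\in V}d^\top y\ \ge\ N\Big(\lambda^\top v^*-\min_{v\in V}\lambda^\top v\Big)
\]
\end{lemma}

\begin{proof}
Split each group into a cheap half and an expensive half according to $d$, and let $\lambda_j$ be a median cost in group $j$. Obtain $d'$ by subtracting $\lambda_j$ from the costs in group $j$. Let $\bar y$ be the indicator of the cheap halves. For every $y$ we have:
\begin{equation}
    d^\top y=N\lambda^\top C(y)+(d')^\top\bar y+\sum_{i:\,y_i\ne\bar y_i}|d'_i| \label{eq:median}
\end{equation}
In each half, $y^*$ differs from $\bar y$ in at least $N/5$ positions on average. A hypergeometric count with $N/2$ draws falls $N/10$ below its mean with probability at most $e^{-N/25}$ \cite{hoeffding}. So, with the stated probability, every half has at least $N/10$ such positions. In that case each $v\in V$ equals $C(y)$ for some $y$ obtained from $\bar y$ by flipping only positions where $y^*$ differs from $\bar y$, since $|v_j-1/2|\le1/10$. The last sum in \eqref{eq:median} is no larger for this $y$ than for $y^*$.
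\end{proof}

\begin{theorem}\label{thr:weights}
For every $m\ge2$ there is $c>0$ such that the following holds for small enough $\eps$. A search with any number of sweeps and at most $c\,\eps^{-(m-1)/2}$ calls to an exact cost-sensitive trainer succeeds with probability below $1/2$ on some instance with $\eps$-attainable thresholds and $O(1/\eps)$ examples.
\end{theorem}

\begin{proof}
For an integer $M$, let $\Gamma_M=\{0,1/M,\dots,1\}^{m-1}$. Consider the steep functions (for $\eta=1$):
\[
2p^\top\nu-|p|^2\pm\mu-\zeta,\qquad p\in\Gamma_{2M},\ \ \zeta\in\{0,m\}
\]
and the flat \emph{candidates}:
\[
a_p=2p^\top\nu-|p|^2+\frac1{4M^2},\qquad p\in\Gamma_M
\]
Apply Lemma~\ref{lem:encode}, and let $V$ be the image of the steep functions. For a suitable even $N$ proportional to $M^2$, all entries of all images are multiples of $1/N$. The model class consists of all patterns $y$ with $C(y)\in V$, and one more pattern $y^*$. To choose it, draw $p\in\Gamma_M$ uniformly, and then $y^*$ uniformly subject to $C(y^*)=C(a_p)$. Only $y^*$ is acceptable. At $q=(p,0)$, the function $a_p$ exceeds all steep functions by at least $1/(4M^2)$. So $\theta$ is $\eps$-attainable when $\kappa\gamma/(8M^2)>\eps$, and we take the largest such $M$.

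For $p\ne p'$ in $\Gamma_M$, with midpoint $\bar p\in\Gamma_{2M}$, we have:
\[
\frac{a_p+a_{p'}}2=2\bar p^\top\nu-|\bar p|^2-\Big(\frac{|p-p'|^2}4-\frac1{4M^2}\Big)
\]
The bracket lies in $[0,m]$, so this average is a convex combination of steep functions. Hence, for any $\lambda\in\R^{m+1}$, at most one candidate satisfies $\lambda^\top C(a_p)<\min_{v\in V}\lambda^\top v$.

Let the trainer return $y^*$ only if it is strictly better than all other patterns, and otherwise choose among the others by a fixed rule. Until it succeeds, a deterministic search then submits a fixed sequence of cost vectors. By Lemma~\ref{lem:median}, each of them returns $y^*$ with probability at most:
\[
(M+1)^{-(m-1)}+2(m+1)e^{-N/25}\lesssim\eps^{(m-1)/2}
\]
A union bound, followed by averaging over the random choices of the search, completes the proof.
\end{proof}

Theorem~\ref{thr:weights} covers ordinary multiplier search, so it matches Theorem~\ref{thr:upper} for unlimited sweeps. In particular, \emph{no search has a cost polynomial in both $m$ and $1/\eps$}. Subgradient steps solve the dual problem to precision $\eps$ in $O(\eps^{-2})$ trainings, but for $m\ge6$ no method with that budget can guarantee an acceptable model.

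Example weights also give no general remedy for the unattainable optima of \cite{lombardi}. For $m\ge2$, let $V$ be $\{0.4,0.6\}^{m+1}$ without the vector $0.4\cdot\mathbf 1$, and let $v^*=\theta=0.5\cdot\mathbf 1$. Then $v^*$ is interior to the convex hull of $V$. By Lemma~\ref{lem:median} and the same union bound, finding $y^*$ takes $\gtrsim e^{N/25}$ cost-sensitive trainings.

\paragraph{Loss Target vs Loss Minimization}

The loop of \cite{lombardi} returns the feasible model with the smallest loss, rather than one that meets a target. Fix $\theta_1,\dots,\theta_m$, and let $L_\eps$ be the infimum of the targets $\theta_0$ that make $\theta$ $\eps$-attainable, assuming there is one. This is the best loss that the exhaustive loop can guarantee with a trainer of accuracy $\eps$.

Attainability is preserved when $\theta_0$ grows. We can therefore bisect on $\theta_0$, running Algorithm~\ref{alg:sweep} $O(J)$ times at each value. A success yields a feasible model of loss at most $\theta_0$, and a value above $L_\eps$ fails in all runs with probability at most $\eps^{3}$. With probability at least $2/3$, this gives a feasible model of loss at most $L_\eps+\eps$, using $\eps^{-(m-1)/2}$ trainings up to logarithmic factors. If only $r$ sweeps are allowed, we can instead run a grid of targets with a fixed step $\zeta$ in parallel. This gives loss at most $L_\eps+\zeta$, and multiplies the cost in Theorem~\ref{thr:upper} by $O(1/\zeta)$.

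\section{Conclusions}

We have determined, up to logarithmic factors, how many trainings are needed to tune a fixed number $m$ of multipliers when a suitable choice exists. \emph{The cost is $\eps^{-E(m,r)}$ with $r$ sweeps, and $\eps^{-(m-1)/2}$ with unlimited sweeps.} One sampling algorithm attains all these exponents, with no convexity assumption on the ML model and with inexact training. For two constraints it replaces a grid of $\eps^{-2}$ trainings by about $\eps^{-1/2}$. The lower bounds show that the efficiency of bisection is special to a single constraint, and that per-example weights or labels do not restore it.

The results concern worst-case instances and black-box trainers that approach a global optimum. They do not restrict methods that output mixtures of models, or that use penalties which are not sums over examples, such as augmented Lagrangians. The exact logarithmic factors, and the dependence of the constants on $m$, remain open.

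\end{document}
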